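# The Price of a Lattice: Sharp Size Bounds for Convex Set-Valued Oracles in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle that answers with a convex set of probabilities has to write that set down in finitely many bits. Heitzig's least-fixed-point oracle does so by drawing its answers from a finite lattice of polytopes that comes within Hausdorff distance $\varepsilon$ of every convex subset of $[0,1]^d$. We determine how small such a lattice can be, for fixed $d\ge2$ and small $\varepsilon$.

Approximation alone is known to take $\Theta(\varepsilon^{-(d-1)/2})$ bits, and as many facets. We prove that once the approximating convex sets form a lattice under inclusion, whatever its joins and meets, both worst-case costs rise to $\Omega(\varepsilon^{-d(d-1)/(d+1)})$. A subfamily of Heitzig's lattice attains both bounds.

The fixed-point construction needs only an isotone way of rounding. We give an isotone rounding to polytopes that meets the classical bounds for bits and facets simultaneously.

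Finally we interpolate between the two results. The cheapest isotone outer rounding to convex sets that is still $\varepsilon$-accurate after $t$ applications costs $\Theta(\min\{(t/\varepsilon)^{(d-1)/2},\ \varepsilon^{-d(d-1)/(d+1)}\})$, in either measure.

## 1 Introduction

A forecast can change the event it describes, and several different forecasts may then be self-fulfilling. To keep an AI oracle from choosing among them, Heitzig (2026) has it report a set of values: the least fixed point of an isotone operator that collects the world's possible reactions to a report.

To make this a finite computation, he rounds convex sets outwards into a finite, intersection-closed family of polytopes. His closing remark observes that this family is less accurate than Dudley's approximation by tangent facets, and attributes the loss to the fixed normals that make the family a closure system. One may hope that a better-designed lattice would lose nothing. We show that part of the loss can be recovered and the rest cannot.

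**Measuring an answer.** We use two costs. The number of *bits* of a family of possible answers is the logarithm of its cardinality, which is the worst-case report length under the best encoding. Its number of *facets* is the largest number of linear inequalities needed to state one of its members.

**Contribution.** We first check that an answer lattice which always gives approximately self-consistent answers must approximate every convex set (Section 2). We then prove our main lower bound, which covers all lattices of convex sets (Section 3), and match it (Section 4). Next we show that isotone rounding avoids the extra cost (Section 5), and determine how the cost returns when rounding is repeated (Section 6). For fixed $d\ge2$ the results are as follows.

| Family of convex sets, accuracy $\varepsilon$ | Bits, and also facets | Source |
|---|---|---|
| Best unrestricted family | $\Theta(\varepsilon^{-(d-1)/2})$ | classical |
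| Heitzig's lattice | $\Omega(\varepsilon^{-(d-1)})$ | Remark 5 |
| Best lattice | $\Theta(\varepsilon^{-d(d-1)/(d+1)})$ | Theorems 2 and 4 |
| Range of the best isotone outer rounding | $\Theta(\varepsilon^{-(d-1)/2})$ | Theorem 6 |
| The same, accurate after $t$ applications | $\Theta(\min\{(t/\varepsilon)^{(d-1)/2},\varepsilon^{-d(d-1)/(d+1)}\})$ | Theorem 9 |

In the plane, the exponent for lattices is thus exactly $2/3$, strictly between $1/2$ and $1$. The proofs are in the technical appendix.

**Related work.** That $O(\varepsilon^{-(d-1)/2})$ facets or vertices suffice is due to Dudley (1974) and Bronshtein and Ivanov (1975), and the sharp number of bits is due to Bronshtein (1976). These results place no order structure on the approximants. Their lower bounds are the best we know of that previously applied to arbitrary lattices. Intersection-closed families are the usual abstract domains of program analysis (Cousot and Cousot 1979), and Heitzig's family discretises the template polyhedra of Sankaranarayanan, Sipma and Manna (2005).

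The exponent $d(d-1)/(d+1)$ is familiar from polytopes with integer vertices (Andrews 1963; Arnold 1980; Bárány and Vershik 1992; Bárány and Larman 1998), and our constructions rest on those counting theorems. The closest predecessor of our lower bound says that $m$ points in general position with spread $O(m^{1/d})$ contain $\Omega(m^{(d-1)/(d+1)})$ points in convex position. Valtr (1992) proved this in the plane, Dumitrescu and Tóth (2022) in three dimensions, and Bukh and Dong (2022) in all dimensions. It bounds the size of the lattice of all convex hulls of such points. We borrow their second-moment approach. In our setting, however, the members have unknown shapes, the joins are arbitrary, and the approximation error exceeds the height of the caps being examined.

The near-independence of strips in different directions, which we use to overcome this, goes back to Roth (1972). It also underlies the incidence lower bounds of Cohen, Pohoata and Zakharov (2024).

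## 2 Why Approximate Every Convex Set?

Fix $d\ge2$ and put
$$\alpha=\frac{d(d-1)}{d+1}.$$
Implied constants, and the meaning of "small $\varepsilon$", depend only on $d$.

Let $Q=[0,1]^d$, and let $\mathcal K$ be the family of its compact convex subsets, including $\emptyset$. Write $B$ for the closed unit ball, $d_H$ for the Hausdorff distance, and $h_C$ for the support function of $C$. The *facet count* of $C\in\mathcal K$ is the least number of closed halfspaces whose intersection with $Q$ is $C$. It may be infinite.

A family $E\subseteq\mathcal K$ is an *$\varepsilon$-net* if every nonempty $C\in\mathcal K$ is within Hausdorff distance $\varepsilon$ of a nonempty member of $E$. By the classical results above, the smallest $\varepsilon$-nets have $\exp\Theta(\varepsilon^{-(d-1)/2})$ members. It is also classical that approximating a fixed ball requires facet count $\Omega(\varepsilon^{-(d-1)/2})$.

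We recall Heitzig's setting. A *reaction* $f$ assigns a point of $Q$ to each subset of $Q$. We call it continuous if it is Hausdorff continuous on nonempty sets. It defines the isotone operator
$$F_{\rm cvx}(C)=\overline{\operatorname{conv}}\{f(C'):C'\subseteq C\},$$
which has a least fixed point $C^\bot_{\rm cvx}$ by the Knaster–Tarski theorem (Tarski 1955). A convex set $C$ is *$\varepsilon$-self-consistent* if $d_H(C,F_{\rm cvx}(C))\le\varepsilon$.

An *answer lattice* is a finite, intersection-closed family $E\subseteq\mathcal K$ containing $\emptyset$ and $Q$. Write $E(C)$ for its least member containing $C$. The oracle reports the least fixed point $C_E^\bot$ of $C\mapsto E(F_{\rm cvx}(C))$.

**Proposition 1 (Every polytope is an answer).** *For every nonempty polytope $P\subseteq Q$ there is a continuous reaction with $C^\bot_{\rm cvx}=P$ and with $F_{\rm cvx}(C)=P$ for all $C\supseteq P$. Moreover, every nonempty member of an answer lattice $E$ equals $C_E^\bot$ for some continuous reaction.*

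For this reaction, an $\varepsilon$-self-consistent answer containing $C^\bot_{\rm cvx}$ must lie within $\varepsilon$ of $P$. Polytopes are dense in $\mathcal K$, so the answers of any oracle with these two guarantees form a $2\varepsilon$-net.

## 3 The Lower Bound

We assume much less than closure under intersection. Joins need only exist, and they may be far larger than convex hulls.

**Theorem 2 (The price of a lattice).** *Let $\varepsilon$ be small and let $E\subseteq\mathcal K$ be an $\varepsilon$-net.*

1. *For some $N=\Omega(\varepsilon^{-\alpha})$, there are $K_1,\dots,K_N,M_1,\dots,M_N\in E$ with*
$$K_i\subseteq M_j\iff i\ne j.$$
2. *If any two members of $E$ have a least upper bound in $(E,\subseteq)$, then $E$ has at least $2^{\Omega(\varepsilon^{-\alpha})}$ members, and some member has facet count $\Omega(\varepsilon^{-\alpha})$.*

The configuration in part 1 is the *standard example* of Dushnik and Miller (1941). In particular, every $\varepsilon$-net has order dimension $\Omega(\varepsilon^{-\alpha})$. A net can contain this configuration cheaply, since it has only $2N$ members. A lattice must also contain the joins of all subfamilies of the $K_i$, and the $M_j$ tell these joins apart.

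**Corollary 3 (Long reports).** *Let $\varepsilon$ be small, and let $E$ be an answer lattice such that $C_E^\bot$ is $\varepsilon$-self-consistent for every continuous reaction. Then continuous reactions produce $2^{\Omega(\varepsilon^{-\alpha})}$ different answers, one of which has facet count $\Omega(\varepsilon^{-\alpha})$.*

**Where the exponent comes from.** A cap of width $w$ on a paraboloid has height about $w^2$ and volume about $w^{d+1}$. The net contains an approximate point in every cell of volume about $\varepsilon^d$. So we expect most caps of a random paraboloid to hold the tip of an approximate point once $w^{d+1}$ is a large multiple of $\varepsilon^d$. Dually, we expect most caps to be cut off by an approximate halfspace. There is room for about $w^{-(d-1)}\approx\varepsilon^{-\alpha}$ such caps.

The difficulty is that $w^2$ is much smaller than $\varepsilon$. The designer of the net might therefore bend its members so that they bunch together and miss most caps. Convexity prevents this: a convex function within $\varepsilon$ of an affine function has, away from the boundary, slope within $O(\varepsilon)$ of it too. Approximate halfspaces with different normals must consequently cross at nearly the expected angle.

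## 4 A Smallest Answer Lattice

Heitzig's family $\mathcal M_k$ consists of all intersections of sets
$$\{x\in Q:\langle u,x\rangle\le c\},\qquad u\in\mathbb Z^d,\quad 0<\|u\|_\infty\le k,\quad c\in\tfrac1k\mathbb Z,\quad |c|\le dk.$$
He proves that its error is at most $3d/k$. Let $E_k\subseteq\mathcal M_k$ be generated by only those inequalities with $\|u\|_\infty=k$ and $c\in\mathbb Z$.

**Theorem 4 (A matching lattice).** *$E_k$ is an answer lattice with $E_k(C)\subseteq C+(d/k)B$ for all $C\in\mathcal K$. It has $2^{O(k^\alpha)}$ members, each with facet count $O(k^\alpha)$.*

Taking $k=\lceil d/\varepsilon\rceil$ shows that Theorem 2 and Corollary 3 are sharp. Although there are $\Theta(k^{d-1})$ normals, the coarser offsets make most of the inequalities redundant in any given answer.

**Remark 5.** The full family $\mathcal M_k$ is more expensive. For large $k$, choose $\Omega(k^{d-1})$ integer normals with $\|u\|_\infty=k$ whose unit directions are pairwise at least $4/k$ apart. For each, take the tightest available inequality valid on the ball of radius $1/4$ about the centre of $Q$. Its hyperplane is within $k^{-2}$ of that ball.

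The point at distance $\frac14+2k^{-2}$ from the centre in a chosen direction violates the corresponding inequality. It satisfies all the others, because $(\frac14+2k^{-2})(1-8k^{-2})\le\frac14$. Hence $\mathcal M_k$ has $2^{\Omega(k^{d-1})}$ members, and one has facet count $\Omega(k^{d-1})$.

## 5 Rounding Without a Lattice

Knaster–Tarski can be applied on $\mathcal K$ itself, so the finite family of reports need not be a lattice. Call $R:\mathcal K\to\mathcal K$ a *rounding* if it is isotone, $R(\emptyset)=\emptyset$, and $C\subseteq R(C)$ for all $C$.

Approximating each set separately by Dudley's theorem gives no guarantee of isotonicity. Instead we enlarge $C$ by a unit ball, sample the result on fixed grids, and shrink back. Working at unit distance from $C$ is the device of Dudley and of Bronshtein and Ivanov. The fixed grids supply isotonicity.

For $0<\varepsilon\le1$ put $s=1/\lceil 2d/\sqrt\varepsilon\rceil$. Let $\Lambda_i$ consist of the points of $[-1,2]^d$ whose $i$th coordinate lies in $s^2\mathbb Z$ and whose other coordinates lie in $s\mathbb Z$. This grid serves the directions in
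$$U_i=\{u\in\mathbb R^d:|u_i|=\|u\|_\infty\}.$$
For nonempty $C$, put $P_i(C)=\operatorname{conv}((C+B)\cap\Lambda_i)$ and
$$R_\varepsilon(C)=\bigl\{x\in Q:\ \langle u,x\rangle+(1-\varepsilon)|u|\le h_{P_i(C)}(u)\ \text{ for all } i \text{ and all } u\in U_i\bigr\}.\tag{1}$$
Set $R_\varepsilon(\emptyset)=\emptyset$.

**Theorem 6 (Isotone Dudley–Bronshtein theorem).** *$R_\varepsilon$ is a rounding with $R_\varepsilon(C)\subseteq C+\varepsilon B$ for all $C\in\mathcal K$. It takes $2^{O(\varepsilon^{-(d-1)/2})}$ values, each with facet count $O(\varepsilon^{-(d-1)/2})$.*

**Corollary 7 (Shortest reports).** *For every reaction, iterating $R_\varepsilon\circ F_{\rm cvx}$ from $\emptyset$ reaches its least fixed point in finitely many steps. This answer contains $C^\bot_{\rm cvx}$ and is $\varepsilon$-self-consistent. For small $\varepsilon$, its worst-case numbers of bits and facets are optimal, up to constant factors, among all rules that give convex answers with these two guarantees for every continuous reaction.*

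The answer is still determined by a rule fixed in advance. Since $1/s$ is an integer, $R_\varepsilon$ also commutes with the symmetries of the cube, so it favours neither small nor large probabilities.

**Three properties of a closure operator.** The map $C\mapsto E(C)$ is isotone, idempotent and convex-valued. Any two of these properties can be had with the classical number of bits. Theorem 6 gives up idempotence. To give up isotonicity instead, send $C$ to a minimal member of the range of $R_\varepsilon$ lying between $C$ and $C+\varepsilon B$. The next result gives up convexity.

**Theorem 8 (Convexity is needed).** *For $0<\varepsilon\le1$ there is an intersection-closed family of $2^{O(\varepsilon^{-(d-1)/2})}$ compact subsets of $Q$, not necessarily convex, that has a member between $C$ and $C+\varepsilon B$ for every $C\in\mathcal K$.*

## 6 Rounding Repeatedly

A lattice has the advantage that rounding an answer again leaves it unchanged. Without idempotence, a set can grow each time it is rounded, much as in the wrapping effect of interval analysis (Moore 1966). Call a rounding *$(t,\varepsilon)$-accurate* if its $t$-fold iterate satisfies $R^t(C)\subseteq C+\varepsilon B$ for all $C\in\mathcal K$.

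We have two ways to achieve this: use $R_{\varepsilon/t}$, or use a lattice. One of them is always optimal up to a constant factor.

**Theorem 9 (The full trade-off).** *For small $\varepsilon$ and every integer $t\ge1$, put*
$$N(t,\varepsilon)=\min\bigl\{(t/\varepsilon)^{(d-1)/2},\ \varepsilon^{-\alpha}\bigr\}.$$
*Every $(t,\varepsilon)$-accurate rounding takes at least $2^{\Omega(N(t,\varepsilon))}$ values, one of which has facet count $\Omega(N(t,\varepsilon))$. Some $(t,\varepsilon)$-accurate rounding takes $2^{O(N(t,\varepsilon))}$ values, all with facet count $O(N(t,\varepsilon))$. The constants do not depend on $t$.*

So the lattice becomes the optimal choice once $t$ reaches order $\varepsilon^{-(d-1)/(d+1)}$.

## 7 Open Questions and Conclusion

Our constants depend on the dimension, and we have not determined how. What happens when $d$ grows with $1/\varepsilon$? What is the least order dimension of an $\varepsilon$-net? It lies between $\Omega(\varepsilon^{-\alpha})$ and the $O(\varepsilon^{-(d-1)})$ given by the normals of $E_k$. Our bounds also concern only the size of the answers, and leave aside the cost of evaluating $F_{\rm cvx}$.

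For that size, in fixed dimension, the exponents are
$$\underbrace{\frac{d-1}{2}}_{\text{best isotone rounding}}\ <\ \underbrace{\frac{d(d-1)}{d+1}}_{\text{best lattice of convex sets}}\ <\ \underbrace{d-1}_{\text{lower bound for }\mathcal M_k}.$$
Heitzig's finite construction can be improved to the middle exponent, and no further while its answers form a lattice of convex sets. Isotone rounding reaches the smallest exponent while keeping a canonical, approximately self-consistent outer answer.

## A Technical Appendix

We prove the statement about reactions first, then the lower bounds, and finally the constructions. Throughout,
$$n=d-1,\qquad \beta=\frac{2d}{d+1},$$
so that $1<\beta<2$ and $\alpha=\beta n/2$.

## B Answers and Nets

**Proof of Proposition 1.** Let $v_0,\dots,v_{m-1}$ be the vertices of $P$. A partition of unity gives a continuous $\varphi:Q\to P$ with $\varphi(v_i)=v_{i+1}$, indices taken modulo $m$. Put $f(\emptyset)=v_0$. For nonempty $C$, let $f(C)$ be the value of $\varphi$ at the centre of the bounding box of $C$. This reaction is continuous.

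All reactions lie in $P$, and $f(\{v_i\})=v_{i+1}$. Thus $F_{\rm cvx}(C)=P$ whenever $C\supseteq P$. Any convex $C$ with $F_{\rm cvx}(C)\subseteq C$ contains $v_0$, hence successively every vertex, hence $P$. It follows that $C^\bot_{\rm cvx}=P$ and $C_E^\bot=E(P)$.

Given a nonempty $M\in E$, take one point of $M$, together with one point of $M\setminus M'$ for each $M'\in E$ not containing $M$. Their convex hull $P$ satisfies $E(P)=M$. ∎

**Proof of Corollary 3.** By Proposition 1 and the paragraph after it, $E$ is a $2\varepsilon$-net whose nonempty members all occur as answers. Apply Theorem 2. ∎

## C Catching Jets

Put $Y=[-1,1]^n$ and $I=[-2d,2d]$. A *jet* is a triple $(y,p,z)\in Y\times Y\times I$, thought of as a position, a slope and a height.

Let $L$ be sufficiently large in terms of $d$, and let $\delta,w>0$ satisfy
$$(L\delta)^\beta\le w^2\le\delta.\tag{2}$$
Until $L$ is fixed, implied constants are independent of it. Condition (2) gives $(L\delta)^{\beta-1}\le1/L$, and hence $L\delta\le1/L$. Consequently
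$$\delta\le L^{-2},\qquad w\le L^{-1},\qquad L\delta/w\le L^{-1/(d+1)}.\tag{3}$$
In particular $2\delta\le w$.

A *test* is one of the finitely many affine functions
$$\ell(y)=\langle a,y\rangle+c,\qquad a\in L\delta\,\mathbb Z^n\cap2Y,\qquad c\in4\delta\,\mathbb Z\cap[-4d,4d].$$

**Lemma 10 (Almost every jet is caught).** *For each test $\ell$, let $g_\ell:2Y\to\mathbb R$ be convex or concave with $|g_\ell-\ell|\le\delta$. Let $Y_\ell\subseteq Y$ be measurable, with at least a $1-1/L$ fraction of the volume of $Y$. Say that the test $\ell$ with slope $a$ catches $(y,p,z)$ if*
$$|a-p|\le w,\qquad z\le g_\ell(y)\le z+w^2,\qquad y\in Y_\ell.$$
*Then the jets caught by no test have volume $O(1/L)$.*

**Proof.** We first note that
$$g_\ell-\ell\ \text{ is $2\delta$-Lipschitz on } Y.\tag{4}$$
Indeed, a segment in $Y$ can be extended by length $1$ at both ends inside $2Y$. By convexity or concavity, the difference quotient of $g_\ell-\ell$ on the segment lies between those on the two extensions. Both are at most $2\delta$ in absolute value.

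Fix $p\in Y$ and choose $(y,z)$ uniformly in $Y\times I$. Let $m$ be the number of test slopes within $w$ of $p$. By (3), $m=\Omega((w/(L\delta))^n)$. Put $\rho=w^2/(4\delta)$. Since (2) gives $w^{d+1}\ge(L\delta)^d$,
$$m\rho=\Omega\!\left(\frac{w^{d+1}}{L^n\delta^d}\right)=\Omega(L).\tag{5}$$
For each of these $m$ slopes $a$, let $X_a$ count the tests with slope $a$ that catch $(y,p,z)$. Catching implies
$$-\delta\le\ell(y)-z\le2\delta.\tag{6}$$
The offsets are $4\delta$ apart, so $X_a\in\{0,1\}$.

*The first moment.* Fix $y$. As $|\langle a,y\rangle|\le2n$, the values $\ell(y)$ of the tests with slope $a$ form a progression of step $4\delta$ running across $I$. At least $|I|/(4\delta)-2$ of them satisfy $[\ell(y)-2\delta,\ell(y)+\delta]\subseteq I$. Each of these contributes an interval of heights $z$ of length $w^2$.

If we ignore the condition $y\in Y_\ell$, the expectation is therefore at least $\rho(1-O(\delta))$. That condition costs at most $w^2/L$ for each of the $O(1/\delta)$ offsets. Hence
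$$\mathbb E X_a\ge\rho\,(1-O(1/L)).\tag{7}$$

*The second moment.* Let $a\ne a'$ and put $\theta=|a-a'|\ge L\delta$. Let $S$ be the intersection of $Y$ with a line parallel to $a-a'$, and let $|S|$ be its length. For tests $\ell,\ell'$ with slopes $a,a'$ and offsets $c,c'$, let $A_{c,c'}$ be the set of $(y,z)\in S\times I$ for which both catch $(y,p,z)$.

By (4), $g_\ell-g_{\ell'}$ increases along $S$ at rate at least $\theta-4\delta$. Thus
$$\operatorname{area}A_{c,c'}\le\int_S\bigl(w^2-|g_\ell-g_{\ell'}|\bigr)_+\le\int_0^{w^2}\frac{2r}{\theta-4\delta}\,dr=\frac{w^4}{\theta-4\delta}.$$

To count the nonempty sets $A_{c,c'}$, consider the affine map
$$\Phi(y,z)=(z-\langle a,y\rangle,\ z-\langle a',y\rangle)$$
on the plane containing $S\times I$. It multiplies areas by $\theta$. If $(y,z)\in A_{c,c'}$, then by (6) the square of side $4\delta$ centred at $(c,c')$ lies within $4\delta$ of $\Phi(y,z)$ in each coordinate. Such a change in $\Phi$ changes $y$ by at most $8\delta/\theta\le8/L$, and changes $z$ by $O(1/L)$.

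These squares have disjoint interiors, and they lie in the image of the rectangle $S\times I$ enlarged by $O(1/L)$ on each side. Their number is therefore at most
$$\frac{\theta\,(|S||I|+O(1/L))}{(4\delta)^2}.$$
Since $\theta/(\theta-4\delta)=1+O(1/L)$, the sets $A_{c,c'}$ have total area at most $\rho^2(|S||I|+O(1/L))$. Integrating over the parallel lines that meet $Y$ (a single line when $n=1$) gives
$$\mathbb E X_aX_{a'}\le\rho^2(1+O(1/L)).\tag{8}$$

*Conclusion.* Put $X=\sum_aX_a$. By (8),
$$\mathbb EX^2\le\mathbb EX+(m\rho)^2(1+O(1/L)).$$
Together with (5), (7) and Cauchy–Schwarz, this gives
$$\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge1-O(1/L).$$
Now integrate over $p$. ∎

## D The Lower Bounds

### D.1 Approximate Halfspaces and a Paraboloid

In this section we translate and rescale the coordinates so that
$$Q=3Y\times[-12d,12d],$$
and write points as $(y,z)$. This preserves inclusions, convexity and facet counts, and multiplies distances by at most $24d$.

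Put $\varepsilon'=24d\varepsilon$ and $\delta=2\sqrt d\,\varepsilon'$. Call two sets *close* if their Hausdorff distance is at most $\varepsilon'$. For $a\in2Y$, moving a point by $\varepsilon'$ changes $z-\langle a,y\rangle$ by at most $\delta$.

For each test put $H_\ell=\{(y,z)\in Q:z\le\ell(y)\}$. Note that $|\ell|\le10d$ on $3Y$.

**Lemma 11 (Tops).** *Let $M$ be compact, convex and close to $H_\ell$. Its top $g(y)=\max\{z:(y,z)\in M\}$ is defined and concave on $2Y$, where $|g-\ell|\le\delta$. For $y\in2Y$ and $z\ge-11d$, we have $(y,z)\in M$ if and only if $z\le g(y)$.*

**Proof.** Every point of $M$ satisfies $z\le\ell(y)+\delta$. If $x=(y,z)$ has $y\in2Y$ and $-11d\le z\le\ell(y)-\delta$, then
$$x+\varepsilon'B\subseteq H_\ell\subseteq M+\varepsilon'B.$$
Comparing support functions gives $x\in M$. The remaining claims follow from convexity. ∎

We use the paraboloids
$$q(y)=\eta+\langle\xi,y\rangle-\tfrac12|y|^2,\qquad \xi\in\tfrac12Y,\quad\eta\in[0,1].$$
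For $v\in\frac12Y$ and $|\lambda|\le1$, define the jet and the shifted dual jet of $q$ at $v$ by
$$j(v)=(v,\ \xi-v,\ q(v)),\qquad j_\lambda^*(v)=\bigl(\xi-v,\ -v,\ \eta+\tfrac12|v|^2+\lambda\bigr).$$
For fixed $\lambda$, both are injective, volume-preserving functions of $(v,\xi,\eta)$, with values in $Y\times Y\times I$. Each of the three variables ranges over a set of volume $1$.

Suppose that $\ell$, with slope $a$ and function $g=g_\ell$, catches $j(v)$. For $y\in Y$ and $r=|y-v|$,
$$g(y)-q(y)=\bigl(g(v)-q(v)\bigr)+\langle a-\nabla q(v),y-v\rangle+\bigl((g-\ell)(y)-(g-\ell)(v)\bigr)+\tfrac12r^2.$$
Using (4) and $2\delta\le w$, we obtain
$$-2w^2\ \le\ \tfrac12r^2-2wr\ \le\ g(y)-q(y)\ \le\ \tfrac12r^2+2wr+w^2.\tag{9}$$

### D.2 Lattices

**Proof of Theorem 2.** Put $w^2=(L\delta)^\beta$. For any fixed $L$, condition (2) holds when $\varepsilon$ is small.

*Choosing the paraboloid.* For each test $\ell(y)=\langle a,y\rangle+c$, choose $M_\ell\in E$ close to $H_\ell$, and let $g_\ell$ be its top. Also choose $K_\ell\in E$ close to the singleton $\{(-a,c)\}$, and put
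$$g_\ell^*(p)=\max\{z-\langle p,y\rangle:(y,z)\in K_\ell\}.$$
This function is convex and within $\delta$ of $\ell$ on $2Y$.

Apply Lemma 10, with $Y_\ell=Y$, to both families of functions. By Fubini's theorem, there are a paraboloid $q$ and a set $W\subseteq\frac12Y$ of volume $1-O(1/L)$ such that for every $v\in W$:

- $j(v)$ is caught in the family $(g_\ell)$;
- $j^*_{8w^2}(v)$ and $j^*_{-5w^2}(v)$ are caught in the family $(g_\ell^*)$.

Choose a catching test for each of these three jets, and call the corresponding members $M_v$, $K_v^+$ and $K_v^-$.

Suppose that the test belonging to $K$ catches $j_\lambda^*(v)$. Then $|a+v|\le w$, so every $(y,z)\in K$ has $|y-v|\le2w$. In particular $y\in Y$, and also $z\ge-5d$. With $p=\xi-v$,
$$z-q(y)=(z-\langle p,y\rangle)-\bigl(\eta+\tfrac12|v|^2\bigr)+\tfrac12|y-v|^2.$$
The maximum of $z-q(y)$ over $K$ therefore lies in $[\lambda,\lambda+3w^2]$. That is,
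$$\max_{K_v^+}(z-q(y))\in[8w^2,11w^2],\qquad \max_{K_v^-}(z-q(y))\in[-5w^2,-2w^2].\tag{10}$$

Compare (9) and (10), using Lemma 11. For $v,v'\in W$ we get:

- **(a)** $K_v^+\not\subseteq M_v$, since the upper bound in (9) is at most $7w^2$ when $r\le2w$.
- **(b)** $K_{v'}^+\subseteq M_v$ if $|v-v'|\ge10w$, since $\frac12r^2-2wr\ge16w^2$ when $r\ge8w$.
- **(c)** $K_{v'}^-\subseteq M_v$ always, by the leftmost bound in (9).

Let $W'$ consist of those $v\in W$ whose $2n$ neighbours $v\pm3\sqrt n\,w\,e_i$ also lie in $W$. Since $w\le1/L$, its volume is $1-O(1/L)$. Fix $L=L(d)$ so that this volume is at least $1/2$. Then $w^{-n}=\Theta(\varepsilon^{-\alpha})$.

*Counting members.* A maximal $10w$-separated subset $W_0$ of $W$ has $N=\Omega(w^{-n})$ points. Statements (a) and (b) prove part 1.

Now assume that joins exist. For nonempty $S\subseteq W_0$ and $v\in W_0$, the join of $\{K_{v'}^+:v'\in S\}$ is contained in $M_v$ exactly when $v\notin S$. These $2^N-1$ joins are therefore distinct.

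*Counting facets.* Let $V\in E$ be the join of the sets $K_v^-$ with $v\in W$. Only finitely many of these sets are distinct. By (c), $V\subseteq M_v$ for every $v\in W$. Hence $V$ misses each of the points
$$x_v=(v,\ q(v)+2w^2)\in Q.$$

Fix $v\in W'$. At its $2n$ neighbours, take points $(y_i,z_i)\in V$ attaining the second maximum in (10). They satisfy
$$|y_i-v|=O(w),\qquad -5w^2\le z_i-q(y_i)\le0.$$
A unit vector in $\mathbb R^n$ has a coordinate of size at least $1/\sqrt n$, and each $y_i$ is within $2w$ of the corresponding neighbour. So
$$\max_i\langle e,y_i-v\rangle\ge w\quad\text{for every unit vector }e.\tag{11}$$
Thus $v\in\operatorname{conv}\{y_i\}$. Since $q$ is concave, $V$ contains a point directly below $x_v$.

It follows that a halfspace containing $V$ but not $x_v$ has the form $\{z\le\psi(y)\}$, with $\psi$ affine and $\psi(v)<q(v)+2w^2$. Put $b=\nabla\psi-\nabla q(v)$. For every $i$,
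$$-5w^2\le\psi(y_i)-q(y_i)\le\langle b,y_i-v\rangle+O(w^2).$$
By (11), $|b|=O(w)$. As $\nabla q(v)=\xi-v$, this confines $v$ to a ball of radius $O(w)$ about $\xi-\nabla\psi$.

Each halfspace containing $V$ therefore excludes $x_v$ only for a set of $v\in W'$ of volume $O(w^n)$. Since $W'$ has volume at least $1/2$, the facet count of $V$ is $\Omega(w^{-n})$. ∎

### D.3 Repeated Rounding

**Proof of the lower bound in Theorem 9.** Put
$$w^2=\max\{\delta/t,\ (L\delta)^\beta\}.$$
For fixed $L$ and small $\varepsilon$, condition (2) holds for all $t\ge1$.

*A slow step.* For each test, the sets $H_\ell,R(H_\ell),\dots,R^t(H_\ell)$ increase and are all close to $H_\ell$. Their tops rise from $\ell$ to at most $\ell+\delta$. So for some $i<t$, passing from $M_\ell:=R^i(H_\ell)$ to $R(M_\ell)$ raises the top by at most $\delta/t\le w^2$ on average over $Y$.

Let $g_\ell$ be the top of $M_\ell$, and let $Y_\ell$ be the set of $y\in Y$ where this rise is at most $Lw^2$. By Markov's inequality, $Y_\ell$ has at least a $1-1/L$ fraction of the volume of $Y$.

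Fix $L=L(d)\ge12$ large enough. Lemma 10 and Fubini's theorem give a paraboloid $q$ and a set $W\subseteq\frac12Y$ of volume at least $1/2$ on which $j(v)$ is caught. For $v\in W$, let $M_v$ be the set belonging to a catching test. The top of $R(M_v)$ at $v$ is at most $q(v)+(L+1)w^2$. Therefore
$$x_v:=\bigl(v,\ q(v)+(L+2)w^2\bigr)\in Q\setminus R(M_v).$$
Take a maximal $Lw$-separated subset $W_0$ of $W$. It has $\Omega(w^{-n})=\Omega(N(t,\varepsilon))$ points.

*Counting values.* For distinct $v,v'\in W_0$, Lemma 11 and (9) give $x_{v'}\in M_v$, because $L^2/2-2L\ge L+2$. For $S\subseteq W_0$ put $C_S=\operatorname{conv}\{x_v:v\in S\}$.

If $v\in S$, then $x_v\in R(C_S)$. If $v\in W_0\setminus S$, then $C_S\subseteq M_v$, so $R(C_S)\subseteq R(M_v)$ misses $x_v$. Hence $R$ takes at least $2^{|W_0|}$ values.

*Counting facets.* For distinct $v,v'\in W_0$, the midpoint $(y,z)$ of $x_v$ and $x_{v'}$ satisfies
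$$z-q(y)=(L+2)w^2-\tfrac18|v-v'|^2\le-2w^2.$$
By (9), it lies in $C=\bigcap_{u\in W_0}M_u$. Thus $R(C)$ contains all these midpoints, while by isotonicity it contains none of the points $x_v$ with $v\in W_0$.

A halfspace containing $R(C)$ can therefore exclude at most one of those points, and $R(C)$ has facet count at least $|W_0|$. This last step is the hiding-set argument of Kaibel and Weltge (2015). ∎

## E The Constructions

We return to $Q=[0,1]^d$.

### E.1 Polytopes on a Grid

We use two published results about $d$-dimensional polytopes with vertices in $\mathbb Z^d$ and volume at most $V$.

- Each has $O(V^{(d-1)/(d+1)})$ faces in total. This is due to Andrews (1963) for vertices; see Bárány and Larman (1998) for faces of every dimension.
- Up to affine automorphisms of $\mathbb Z^d$, there are $\exp O(V^{(d-1)/(d+1)})$ of them (Bárány and Vershik 1992).

**Lemma 12.** *Let $G\subset\mathbb R^d$ be a product of finite arithmetic progressions, each with at least two terms, and put $m=|G|$. There are $\exp O(m^{(d-1)/(d+1)})$ polytopes with vertices in $G$, and each has $O(m^{(d-1)/(d+1)})$ faces.*

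**Proof.** Translate and rescale so that $G$ consists of the integer points of a box. Full-dimensional polytopes on $G$ then have volume at most $m$. An affine map is determined by the images of $d+1$ affinely independent vertices, so each equivalence class has at most $m^{d+1}$ representatives on $G$. This proves both claims for full-dimensional polytopes.

Any other polytope on $G$ is a face of a full-dimensional one, obtained by repeatedly adding a point of $G$ outside the affine hull. Both claims follow for these as well. ∎

### E.2 The Answer Lattice

**Proof of Theorem 4.** The family $E_k$ is finite and intersection-closed, and contains $\emptyset$ and $Q$. For nonempty $C\in\mathcal K$, the set $E_k(C)$ is cut out of $Q$ by
$$\langle u,x\rangle\le\lceil h_C(u)\rceil,\qquad u\in\mathbb Z^d,\quad\|u\|_\infty=k.$$

*Accuracy.* Let $x\in E_k(C)$ have distance $\tau>0$ from $C$, and let $y_0$ be its nearest point in $C$. Let $\zeta$ be the positive multiple of $x-y_0$ with $\|\zeta\|_\infty=k$. Then $\langle\zeta,x-y\rangle\ge k\tau$ for every $y\in C$.

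Round $\zeta$ coordinatewise to a nearest integer vector $u$. We have $\|u\|_\infty=k$ and $|\langle u-\zeta,x-y\rangle|\le d/2$. Hence
$$k\tau-d/2\le\langle u,x\rangle-h_C(u)\le1,$$
and $\tau\le d/k$.

*Size.* Fix $M\in E_k$. For each facet of $[-k,k]^d$, consider the generating pairs $(u,c)$ with $u$ in that facet whose inequalities hold on $M$. Their convex hull is a polytope on a $d$-dimensional grid of $O(k^d)$ points.

Every such pair is a convex combination of the vertices of this polytope, so the inequalities at the vertices imply the rest. Thus $M$ is cut out of $Q$ by the inequalities at the vertices of $2d$ grid polytopes. Lemma 12, with $m=O(k^d)$, gives both bounds. ∎

### E.3 The Isotone Rounding

**Lemma 13 (Every cap contains a grid point).** *For $x\in Q$ and a unit vector $u\in U_i$, there is $y\in\Lambda_i$ with $|y-x|<1$ and $\langle u,y-x\rangle\ge1-\varepsilon$.*

**Proof.** Start at $x+(1-\varepsilon/2)u$. Round every coordinate except the $i$th to $s\mathbb Z$, and adjust the $i$th so that the displacement is orthogonal to $u$. Because $|u_i|=\|u\|_\infty$, the adjustment is at most $ns/2$. Then round the $i$th coordinate to $s^2\mathbb Z$, and call the result $y$.

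The total displacement $e$ satisfies $|\langle u,e\rangle|\le s^2/2$ and $|e|\le ds$. Since $s^2\le\varepsilon/(4d^2)$,
$$|y-x|^2\le(1-\varepsilon/2)^2+(1+d^2)s^2<1,\qquad\langle u,y-x\rangle\ge1-\varepsilon.$$
In particular $y\in[-1,2]^d$, so $y\in\Lambda_i$. ∎

**Proof of Theorem 6.** Let $C$ be nonempty and $u\in U_i$. Applying Lemma 13 at a point of $C$ that maximises $\langle u,\cdot\rangle$ gives
$$h_C(u)+(1-\varepsilon)|u|\le h_{P_i(C)}(u)\le h_C(u)+|u|.$$
The sets $U_i$ cover $\mathbb R^d$, so (1) yields $C\subseteq R_\varepsilon(C)\subseteq C+\varepsilon B$.

The set $R_\varepsilon(C)$ is compact and convex. It is isotone in $C$ because each $P_i(C)$ is, and it is determined by these $d$ polytopes. Since $|\Lambda_i|=O(s^{-(d+1)})$, Lemma 12 shows that $P_i(C)$ takes $\exp O(s^{-n})$ values, each with $O(s^{-n})$ faces. As $s^{-n}=O(\varepsilon^{-(d-1)/2})$, this bounds the number of values of $R_\varepsilon$.

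For the facet count, split $U_i$ into two pointed polyhedral cones $U_i^\pm$ according to the sign of $u_i$. Each has $O(1)$ faces. Let $y$ be a vertex of $P_i(C)$, with normal cone $N_y$. For $u\in N_y\cap U_i^\pm$, the inequality in (1) reads
$$\langle u,x-y\rangle+(1-\varepsilon)|u|\le0.$$
The left side is convex and positively homogeneous in $u$. So the inequality holds throughout this cone once it holds on the extreme rays.

Each extreme ray is the intersection of a face of $U_i^\pm$ with a face of $N_y$, and the latter is the normal cone of a face of $P_i(C)$. Over all $i$ and $y$ there are consequently only $O(s^{-n})$ distinct rays. The cones $N_y\cap U_i^\pm$ cover $U_i$, so the corresponding $O(s^{-n})$ inequalities of (1) cut $R_\varepsilon(C)$ out of $Q$. ∎

**Proof of Corollary 7.** The operator $R_\varepsilon\circ F_{\rm cvx}$ is isotone and has finite range. Its iterates from $\emptyset$ increase, stay below every fixed point, and stabilise at the least fixed point $C$. Then
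$$F_{\rm cvx}(C)\subseteq C\subseteq F_{\rm cvx}(C)+\varepsilon B.$$
So $C$ is $\varepsilon$-self-consistent. As a pre-fixed point of $F_{\rm cvx}$, it contains $C^\bot_{\rm cvx}$.

By Proposition 1, the answers of any competing rule form a $2\varepsilon$-net. The classical lower bounds stated in Section 2 give optimality. ∎

**Proof of Theorem 8.** Put $\Lambda=\bigcup_i\Lambda_i$. For convex $D\subseteq\mathbb R^d$, let
$$A_D=\{x\in Q:|x-y|\ge1\text{ for every }y\in\Lambda\setminus D\}.$$
These sets are compact, and $A_D\cap A_{D'}=A_{D\cap D'}$. Each is determined by the $d$ polytopes $\operatorname{conv}(D\cap\Lambda_i)$, so Lemma 12 bounds their number by $\exp O(s^{-n})$.

Lemma 13 gives $A_\emptyset=\emptyset$. For nonempty $C\in\mathcal K$, clearly $C\subseteq A_{C+B}$. If $x\in Q$ is farther than $\varepsilon$ from $C$, choose a unit vector $u$ with $\langle u,x\rangle>h_C(u)+\varepsilon$. Lemma 13 gives $y\in\Lambda$ with $|y-x|<1$ and $\langle u,y\rangle>h_C(u)+1$. Thus $y\notin C+B$, and so $x\notin A_{C+B}$. ∎

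**Proof of the upper bound in Theorem 9.** By Theorem 6 and induction, $R_{\varepsilon/t}$ is $(t,\varepsilon)$-accurate. For $k=\lceil d/\varepsilon\rceil$, the rounding $C\mapsto E_k(C)$ is idempotent, so by Theorem 4 it is $(t,\varepsilon)$-accurate for every $t$. Use the first if $(t/\varepsilon)^{(d-1)/2}\le\varepsilon^{-\alpha}$, and the second otherwise. ∎

## References

- Andrews, G. E. 1963. A lower bound for the volume of strictly convex bodies with many boundary lattice points. *Trans. Amer. Math. Soc.* 106.
- Arnold, V. I. 1980. Statistics of integral convex polygons. *Funct. Anal. Appl.* 14.
- Bárány, I., and Larman, D. G. 1998. The convex hull of the integer points in a large ball. *Math. Ann.* 312.
- Bárány, I., and Vershik, A. M. 1992. On the number of convex lattice polytopes. *Geom. Funct. Anal.* 2.
- Bronshtein, E. M. 1976. ε-entropy of convex sets and functions. *Siberian Math. J.* 17.
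- Bronshtein, E. M., and Ivanov, L. D. 1975. The approximation of convex sets by polyhedra. *Siberian Math. J.* 16.
- Bukh, B., and Dong, Z. 2022. Convex polytopes in restricted point sets in $\mathbb R^d$. arXiv:2204.02487.
- Cohen, A., Pohoata, C., and Zakharov, D. 2024. Lower bounds for incidences. arXiv:2409.07658.
- Cousot, P., and Cousot, R. 1979. Systematic design of program analysis frameworks. *POPL*.
- Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- Dumitrescu, A., and Tóth, C. D. 2022. Finding points in convex position in density-restricted sets. arXiv:2205.03437.
- Dushnik, B., and Miller, E. W. 1941. Partially ordered sets. *Amer. J. Math.* 63.
- Heitzig, J. 2026. Unbiased canonical set-valued oracles via lattice theory. arXiv:2606.26418.
- Kaibel, V., and Weltge, S. 2015. Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154.
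- Moore, R. E. 1966. *Interval Analysis*. Prentice-Hall.
- Roth, K. F. 1972. On a problem of Heilbronn, II. *Proc. London Math. Soc.* 25.
- Sankaranarayanan, S., Sipma, H. B., and Manna, Z. 2005. Scalable analysis of linear systems using mathematical programming. *VMCAI*.
- Tarski, A. 1955. A lattice-theoretical fixpoint theorem and its applications. *Pacific J. Math.* 5.
- Valtr, P. 1992. Convex independent sets and 7-holes in restricted planar point sets. *Discrete Comput. Geom.* 7.
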